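# A min–max–min robust problem with budgeted uncertainty and $p$ uncertain items per solution: $pk$ alternatives match the best $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the min–max–min robust problem, $k$ solutions of a 0–1 problem are prepared, an adversary raises the item costs within a continuous budget, and the cheapest prepared solution is used. Suppose that the nominal problem is polynomially solvable and that every solution contains at most $p$ items with uncertain cost. We find in polynomial time at most $pk$ solutions whose worst-case cost does not exceed that of the best $k$ solutions. Both $k$ and $p$ are part of the input. The factor $p$ is optimal in general unless P = NP. For every fixed $p\ge2$ and $\varepsilon>0$, there is $\delta>0$ such that it is NP-hard to come within a factor $1+\delta$ of the best $k$ solutions using $(p-\varepsilon)k$ solutions, already for shortest paths in acyclic digraphs. Thus, on this class of problems, the least number of solutions that guarantees a given cost has approximation threshold exactly $p$.

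**Keywords:** Discrete optimization; Budgeted uncertainty; Min–max–min; $k$-adaptability; Approximation threshold

## 1. Introduction

We study how many alternative solutions an efficient algorithm needs in order to be protected against cost uncertainty. Related work is reviewed in the next section.

Let $N=\{1,\dots,n\}$ be a set of *items* and let $\mathcal X\subseteq\{0,1\}^n$ be a non-empty set of *solutions*. The *nominal problem* is to minimize a given non-negative linear cost over $\mathcal X$. In scenario $z$, item $i$ costs $c_i(z)=\underline c_i+d_iz_i$, where $\underline c_i$ and $d_i$ are non-negative rationals. The item is *uncertain* if $d_i>0$. We are given an integer $p\ge 1$ such that no solution contains more than $p$ uncertain items. Under *budgeted uncertainty*, the scenarios form the set

$$Z=\Big\{z\in[0,1]^n \;\Big|\; \sum_{i\in N}z_i\le\Gamma\Big\}.$$

A *list* is a non-empty set $X\subseteq\mathcal X$. Its worst-case cost is

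$$F(X)=\max_{z\in Z}\ \min_{x\in X}\ c(z)\cdot x .$$

One can bound either the length of the list or its cost.

**Problem Min-Max-Min:** given $k$, find a list attaining $\mathrm{Opt}(k)=\min\{F(X)\mid |X|\le k\}$.

**Problem Min-List:** given $\Delta\ge F(\mathcal X)$, find a shortest list $X$ with $F(X)\le\Delta$.

For example, a shipper may have to approve transport plans before the prices are known. Min-List asks how few plans guarantee a given price. For $\Delta=F(\mathcal X)$, it asks how few plans are as good, in the worst case, as complete freedom of choice.

Brauner, Gurevsky and Kovalyov [5] solved Min-Max-Min in $O(n^2\log n)$ time for arbitrary $k$ when a solution is a single item. They asked whether their technique extends to the selection of $p\ge2$ items. We show that it extends to every polynomially solvable nominal problem at the price of a longer list, and we determine that price exactly.

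In Section 3 we define the value $\mathrm{LB}(m)$ of a game in which only the $m$ largest coordinates of $z$ are charged to the budget. We prove that

$$\mathrm{Opt}(pk)\le \mathrm{LB}(pk)\le \mathrm{Opt}(k). \tag{1}$$

For $p=1$, these relations are equalities and express the optimality test of [5]. If the nominal problem is polynomially solvable, a list of at most $pk$ solutions with cost at most $\mathrm{LB}(pk)$ can be found in polynomial time.

In Section 4 we prove that, for each fixed $p\ge2$, no smaller factor is achievable in polynomial time unless P = NP. This holds for the shortest path and assignment problems with $\Gamma=1$, even if a sufficiently small constant relative error in the cost is allowed. In Section 5 we obtain an additive guarantee for matroids when items rather than solutions are counted.

The positive results hold beyond budgeted uncertainty. Call a set $Z\subseteq\mathbb R^n_{\ge}$ *symmetric* if it is non-empty, compact, convex, invariant under permutations of coordinates, and contains $z'$ whenever $0\le z'\le z\in Z$. The budgeted set and the non-negative part of a Euclidean ball centered at the origin are symmetric. Call $Z$ *tractable* if it is a polytope defined by rational inequalities, each of polynomial encoding length, and it has a polynomial separation algorithm. The budgeted set is tractable.

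## 2. Literature review

Budgeted uncertainty is due to Bertsimas and Sim [4], who reduced the case $k=1$ to $n+1$ nominal problems. Hanasusanto et al. [14] showed that $n+1$ alternatives attain $F(\mathcal X)$. Buchheim and Kurtz [6] introduced Min-Max-Min and computed such a list with polynomially many calls to a nominal algorithm.

For fixed $k$, Chassein et al. [9] and Chassein and Goerigk [8] reduced the budgeted problem to $O(n^{2k-1})$ subproblems, and Tan and Gao [21] lowered this number to $O(n^k)$. The subproblems can be hard: the shortest path case is NP-hard for $k=2$ [8]. For intermediate $k$, Kurtz [17] gave cost guarantees that depend on $n$ and on the range of the costs. Discrete budgets, which we do not consider, were studied by Goerigk et al. [12].

Kurtz [18] investigated how many alternatives are needed for optimality. For convex cost uncertainty, his bound is the dimension of the uncertainty plus one. For finite scenario sets, he proved that computing the least sufficient number is NP-hard and gave a greedy approximation. For budgeted uncertainty, we know of no earlier dimension-free approximation ratio for Min-List with $p\ge 2$.

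If $\underline c=0$ and $\Gamma=1$, the shortest path case of Min-Max-Min is the maximum $k$-splittable flow problem. Baier et al. [3] approximate its value within a factor of two. Hartman et al. [15] study the related task of decomposing a given flow into few paths.

We use several known tools. The vector $a$ in Lemma 1 comes from the formula for the $k$-support norm of Argyriou et al. [1], which Kim et al. [16] extended to permutation-invariant norms. Counting tight constraints at a vertex is standard [19], and so is approximate separation [7]. Lemma 3 is a bounded-degree form of a hardness result of Dinur et al. [10], for which we include a short long-code proof.

## 3. Properties and a polynomial time algorithm with $pk$ alternatives

Throughout this section, $Z$ is symmetric. For a vector $z$ and $S\subseteq N$, let $z_S$ agree with $z$ on $S$ and vanish elsewhere. Write $d\circ x=(d_1x_1,\dots,d_nx_n)$. For an integer $m\ge1$, define

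$$Z_m=\{z\ge0\mid z_S\in Z\text{ whenever }|S|\le m\},\qquad F_m(X)=\max_{z\in Z_m}\min_{x\in X}c(z)\cdot x,$$

and put $\mathrm{LB}(m)=F_m(\mathcal X)$. A vector $z\ge 0$ lies in $Z_m$ if and only if $z_S\in Z$ for a set $S$ of its $m$ largest coordinates. Since $Z_m=Z$ for $m\ge n$, we replace $m$ by $n$ whenever $m>n$.

Let $h(y)=\max_{z\in Z}z\cdot y$ and $h_m(y)=\max_{z\in Z_m}z\cdot y$. These functions are convex, positively homogeneous, non-decreasing and permutation-invariant. As in [6], the minimax theorem gives

$$F(X)=\min_{x\in\operatorname{conv}X}\{\underline c\cdot x+h(d\circ x)\},\qquad F_m(X)=\min_{x\in\operatorname{conv}X}\{\underline c\cdot x+h_m(d\circ x)\}. \tag{2}$$

**Observation 1.** *If the solutions of a list $X$ together contain at most $m$ uncertain items, then $\mathrm{LB}(m)\le F(X)$. In particular, $\mathrm{LB}(pk)\le\mathrm{Opt}(k)$.*

**Proof.** Let $S$ be the set of these items, and let $z\in Z_m$ attain $\mathrm{LB}(m)$. Then $z_S\in Z$, and $c(z_S)\cdot x=c(z)\cdot x\ge \mathrm{LB}(m)$ for every $x\in X$. □

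We next show that $m$ solutions suffice to reach the cost $\mathrm{LB}(m)$. For $a\in\mathbb R^n_\ge$, define

$$Q(a)=\Big\{y\;\Big|\;0\le y\le a,\ \sum_{i:\,a_i>0}\frac{y_i}{a_i}\le m\Big\}.$$

**Lemma 1.** *Given $y\in\mathbb R^n_\ge$, one can compute in $O(n\log n)$ operations a vector $a\ge0$ with the following properties.*

*(i) $y\in Q(a)$.*

*(ii) $h(y')\le h_m(y)$ for every $y'\in Q(a)$.*

**Proof.** Number the items so that $y_1\ge\dots\ge y_n$. For $0\le j<m$, put
$$\tau_j=\frac{y_{j+1}+\dots+y_n}{m-j}.$$
Let $\ell$ be the least $j$ with $y_{j+1}\le\tau_j$. It exists because $j=m-1$ qualifies. Set $\tau=\tau_\ell$ and $a=(y_1,\dots,y_\ell,\tau,\dots,\tau)\in\mathbb R^n$.

If $\ell\ge1$, then $y_\ell>\tau_{\ell-1}$, which is equivalent to $y_\ell>\tau$. Hence $a$ is non-increasing, and clearly $y\le a$. The sum $\sum_{a_i>0}y_i/a_i$ equals $m$ if $\tau>0$ and $\ell$ otherwise. This proves (i).

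The vertices of $Q(a)$ have the form $a_S$ with $|S|\le m$. Therefore $h(y')\le h(w)$ on $Q(a)$, where $w=a_{\{1,\dots,m\}}$. Choose a non-increasing $z\in Z$ with $z\cdot w=h(w)$. Averaging its coordinates $\ell+1,\dots,m$ preserves both membership in $Z$ and the product with $w$. We may thus assume that $z_1\ge\dots\ge z_\ell\ge z_{\ell+1}=\dots=z_m$.

Define $z'_i=z_{\min\{i,m\}}$ for $i\in N$. The $m$ largest coordinates of $z'$ are $z_1,\dots,z_m$, so $z'\in Z_m$. Consequently,
$$h_m(y)\ge z'\cdot y=\sum_{i\le\ell}z_iy_i+z_m(m-\ell)\tau=z\cdot w=h(w),$$
which proves (ii). □

The advantage of $Q(a)$ is that few of its upper bounds can be tight at once. Let $x=\sum_j\lambda_jx^j$, where the $x^j$ are fixed non-negative vectors. For an integer $r\ge1$, consider the following system in the variables $\lambda\ge0$ and $s\ge0$:

$$d_ix_i\le s\,a_i\quad(i\in N),\qquad \sum_{i:\,a_i>0}\frac{d_ix_i}{a_i}\le s\,r. \tag{3}$$

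**Lemma 2.** *Let $(\lambda,s)\ge0$ satisfy (3). Restricted to the columns of the positive variables, the tight constraints of (3) have rank at most $r$. If $s=0$, their rank is zero.*

**Proof.** If $d_ix_i=0$, then $d_ix_i^j=0$ for every $j$ with $\lambda_j>0$. Hence all restricted rows vanish when $s=0$.

Let $s>0$. For the same reason, the rows with $a_i=0$ vanish. Put $T=\{i\mid d_ix_i=sa_i>0\}$. The last constraint gives $|T|\le r$. If $|T|<r$, at most $r$ non-zero tight rows remain. If $|T|=r$, then $d_ix_i=0$ outside $T$. The last restricted row is then the sum of the rows $i\in T$ multiplied by $1/a_i$, so the rank is again at most $r$. □

These properties lead to the following algorithm. It uses an $\alpha$-approximation algorithm for the nominal problem, where $\alpha\ge1$ is a rational constant. An exact algorithm corresponds to $\alpha=1$.

**Algorithm A** (with parameter $m$).

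**Step 1.** Find a list $Y=\{x^1,x^2,\dots\}$ with $F_m(Y)\le\alpha\,\mathrm{LB}(m)$.

**Step 2.** Find $\bar x\in\operatorname{conv}Y$ attaining $F_m(Y)$ in (2). Put $\bar h=h_m(d\circ\bar x)$, and compute the vector $a$ of Lemma 1 for $y=d\circ\bar x$.

**Step 3.** With $x=\sum_j\lambda_jx^j$, find an optimal vertex of the linear program
$$\min\Big\{\underline c\cdot x+s\bar h\;\Big|\;(\lambda,s)\ge0,\ \sum_j\lambda_j=1,\ (3)\text{ holds with }r=m\Big\}.$$
Output $X=\{x^j\mid\lambda_j>0\}$.

**Theorem 1.** *Let $Z$ be symmetric, and let every solution contain at most $p$ uncertain items.*

*(i) $\mathrm{Opt}(m)\le\mathrm{LB}(m)$ for every $m$. Consequently, (1) holds for every $k$.*

*(ii) Suppose that $Z$ is also tractable and that the nominal problem has a polynomial $\alpha$-approximation algorithm. Then Algorithm A runs in polynomial time and outputs at most $m$ solutions with cost at most $\alpha\,\mathrm{LB}(m)$. For $m=pk$, this cost is at most $\alpha\,\mathrm{Opt}(k)$.*

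**Proof.** By Lemma 1(i), the choice $x=\bar x$, $s=1$ is feasible in Step 3, with value $F_m(Y)$. The objective and the variables are non-negative, so an optimal vertex exists. At this vertex $d\circ x\in sQ(a)$. By (2) and Lemma 1(ii),
$$F(X)\le\underline c\cdot x+h(d\circ x)\le\underline c\cdot x+s\bar h\le F_m(Y).$$

At a vertex, the number of positive variables equals the rank of the tight constraints restricted to their columns. If $s>0$, Lemma 2 and the equation $\sum_j\lambda_j=1$ give $|X|+1\le m+1$. If $s=0$, they give $|X|=1$. Taking $Y=\mathcal X$ and using Observation 1 proves (i).

For (ii), only the running time remains to be checked. We use the ellipsoid method and the equivalence of separation and optimization for rational polyhedra [13]. The set $Z_m$ is tractable. Indeed, an inequality separating $z_S$ from $Z$ separates $z$ from $Z_m$ once its coefficients outside $S$ are set to zero.

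To implement Step 1, fix a number $\Delta$ and apply the ellipsoid method to the system
$$z\in Z_m,\qquad c(z)\cdot x\ge\Delta\quad(x\in\mathcal X).$$
At each trial point $z\in Z_m$, call the nominal algorithm with costs $c(z)$. If it returns $x$ with $c(z)\cdot x<\Delta$, use the corresponding constraint as a cut. Otherwise stop, having shown that $\Delta\le\alpha\,\mathrm{LB}(m)$. If the latter never happens, the method proves after polynomially many calls that the generated cuts have no solution in $Z_m$. The returned solutions then form a list $Y$ with $F_m(Y)<\Delta$.

Bisection on $\Delta$ therefore yields a list with $F_m(Y)<\alpha\,\mathrm{LB}(m)+2^{-\beta}$, in time polynomial in the input length and $\beta$. Both $F_m(Y)$ and $\mathrm{LB}(m)$ are values of linear programs in $n+1$ variables whose inequalities have polynomial encoding length. Their denominators thus have polynomially many bits, regardless of $Y$. A polynomially large $\beta$ ensures $F_m(Y)\le\alpha\,\mathrm{LB}(m)$.

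In Step 2, we minimize $\underline c\cdot x+t$ subject to $x\in\operatorname{conv}Y$ and $t\ge z\cdot(d\circ x)$ for all $z\in Z_m$. The latter constraints are separated by optimizing over $Z_m$. Step 3 is a linear program of polynomial size. □

**Comment 1.** For budgeted uncertainty, linear programming duality gives
$$\mathrm{LB}(m)=\min\Big\{\underline c\cdot x+\Gamma\theta+\sum_i\rho_i\;\Big|\;x\in\operatorname{conv}\mathcal X,\ d_ix_i\le w_i+\rho_i,\ \rho_i\ge0,\ 0\le w_i\le\theta,\ \sum_iw_i\le m\theta\Big\}.$$
For the selection of $p$ out of $n$ items, this program has $O(n)$ variables and constraints. For the single representative problem, $\mathrm{LB}(k)\ge\Delta$ holds exactly when the numbers $\max\{0,(\Delta-\underline c_i)/d_i\}$ are at most one and the $k$ largest sum to at most $\Gamma$. This is the test in [5].

## 4. Optimality of the factor $p$

Our reduction starts from Label Cover. An instance is a bipartite graph with sides $A$ and $A'$, together with a map $\pi_e:[R]\to[R]$ for each edge $e$, where $[R]=\{1,\dots,R\}$. A labeling $\ell$ of the vertices satisfies $e=ij$, with $i\in A$ and $j\in A'$, if $\pi_e(\ell_i)=\ell_j$.

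We use the following standard consequence of the PCP theorem [2] and parallel repetition [20], see [11]. For every $\sigma>0$, there are constants $R$ and $D_0$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\sigma$ of the edges. This holds when all degrees are at most $D_0$ and all vertices of $A$ have the same positive degree.

A *hitting set* of a hypergraph is a set of vertices that meets every hyperedge.

**Lemma 3.** *For every integer $q\ge2$, there is an integer $D$ with the following property. For hypergraphs $(V,E)$ with $E\neq\emptyset$, hyperedge sizes between $1$ and $D$, and degrees at most $D$, it is NP-hard to distinguish these cases.*

*(a) Some hitting set has at most $|V|/q$ vertices.*

*(b) Every hitting set has at least $(1-1/q)|V|$ vertices.*

**Proof.** Put $\omega=q\ln(2q)$, and take a Label Cover instance with $\sigma<1/(2q\omega^2)$. For $i\in A$ and $\ell\in[R]$, define
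$$V_i=\{i\}\times[q]^R,\qquad V_{i,\ell}=\{(i,f)\in V_i\mid f_\ell=1\},\qquad V=\bigcup_{i\in A}V_i.$$

Consider two edges $e=ij$ and $e'=i'j$, possibly equal. Call $(\ell,\ell')$ *compatible* if $\pi_e(\ell)=\pi_{e'}(\ell')$. We may assume that a compatible pair exists, since otherwise the instance is evidently not fully satisfiable. Make a hyperedge of every subset of $V_i\cup V_{i'}$ that meets $V_{i,\ell}\cup V_{i',\ell'}$ for all compatible $(\ell,\ell')$. Do this for all such $e,e'$. The hyperedges are non-empty, and their sizes and the degrees are bounded in terms of $q$, $R$ and $D_0$.

If a labeling $\ell$ satisfies all edges, then $\bigcup_iV_{i,\ell_i}$ is a hitting set of size $|V|/q$.

Now let $H$ be a hitting set with $|H|<(1-1/q)|V|$, and put $\Lambda_i=\{\ell\mid V_{i,\ell}\subseteq H\}$. For $e,e'$ as above, $(V_i\cup V_{i'})\setminus H$ is not a hyperedge. Hence $\Lambda_i\times\Lambda_{i'}$ contains a compatible pair. In particular, every $\Lambda_i$ is non-empty.

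Call $i$ *light* if $|V_i\setminus H|\ge|V_i|/(2q)$. By averaging, at least a fraction $1/(2q)$ of $A$ is light. For a light $i$ we have $(1-1/q)^{|\Lambda_i|}\ge1/(2q)$, so $|\Lambda_i|\le\omega$.

Give each light $i$ a uniformly random label from $\Lambda_i$. For each $j\in A'$ with a light neighbor, fix an edge $e'=i'j$ with $i'$ light. Draw $\ell'\in\Lambda_{i'}$ uniformly and independently, and give $j$ the label $\pi_{e'}(\ell')$. Every edge at a light vertex is satisfied with probability at least $\omega^{-2}$. Thus some labeling satisfies a fraction at least $1/(2q\omega^2)>\sigma$ of the edges. □

We now build a network that asks for a hitting set at $p-1$ widely separated flow scales. Each vertex of the hypergraph owns many rows, and each row needs one path. A vertex used at some scale needs one more path per row for that scale. Few vertices are used in case (a), whereas almost all are used at every scale in case (b).

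Fix $p\ge2$ and $q>p$, and take $(V,E)$ and $D$ from Lemma 3. Put
$$\nu=|V|,\qquad L=qD,\qquad B=4pqD^2,\qquad k=\nu L(1+2p/q).$$
The number $k$ is an integer, and $|E|\le D\nu=\nu L/q$.

The uncertain arcs of the network are pairwise vertex-disjoint and are called *gates*. Each gate $g$ has a level and a number $u_g$, called its capacity.

| Gate | Indices | Level | Capacity |
|---|---|---|---|
| $(v,t,b)$ | $v\in V,\ t\in[L],\ b\in[p]$ | $b$ | $B^p$ |
| $(C,b)$ | $C\in E,\ b\in[p-1]$ | $b$ | $B^b$ |
| $o_b$ | $b\in[p-1]$ | $b+1$ | $\lvert E\rvert B^b$ |

The gates $(v,t,1),\dots,(v,t,p)$ form a *row*. A *link* is an arc from the head of one gate to the tail of another. For each $b\in[p-1]$, there are three kinds of links:

- *straight* links $(v,t,b)\to(v,t,b+1)$;
- *entry* links $(C,b)\to(v,1,b+1)$ for $v\in C$;
- *diagonal* links $(v,t,b)\to(v,t+1,b+1)$ for $t<L$, and $(v,L,b)\to o_b$.

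Links have certain cost zero. The source is joined to every gate $(v,t,1)$ and $(C,b)$ by an arc of certain cost equal to the level of the gate minus one. Every gate $(v,t,p)$ and $o_b$ is joined to the sink by an arc of certain cost equal to $p$ minus its level.

Let $W=\sum_gu_g$. Set $\underline c_g=0$, $d_g=W/u_g$ and $\Gamma=1$. Since $B\ge4D$, we have $W\le\nu W_0$ for the constant $W_0=(pL+1)B^p$.

Let $\mathcal X$ be the set of source–sink paths. Every link raises the level by one. Hence the network is acyclic, a path contains between $1$ and $p$ gates, and a path with $j$ gates has nominal cost $p-j$.

For $x\in\operatorname{conv}\mathcal X$, put $s=\max_gx_g/u_g$ and $\varphi=x/s$. Then $\varphi$ is a flow that respects the capacities, and $sW\ge\sum_gx_g\ge1$. Call $u_g-\varphi_g$ the *slack* of $g$. Since $h(y)=\max_iy_i$ for $y\ge0$ and $\Gamma=1$,

$$\underline c\cdot x+h(d\circ x)=p-\sum_gx_g+sW=p+s\sum_g(u_g-\varphi_g). \tag{4}$$

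By (2), every list has cost at least $p$. The cost equals $p$ exactly when the paths of the list can carry a flow that saturates all gates.

**Lemma 4.** *We always have $F(\mathcal X)=p$. In case (a), $\mathrm{Opt}(k)=p$.*

**Proof.** Let $H$ be a hitting set. Choose $v(C)\in C\cap H$ for every $C\in E$, and let $n_v\le D$ be the number of hyperedges with $v(C)=v$. For each $b<p$, send

- $B^b$ units over the entry link from $(C,b)$ to $(v(C),1,b+1)$;
- $n_vB^b$ units over the diagonal link leaving $(v,t,b)$;
- $B^p-n_vB^b$ units over the straight link leaving $(v,t,b)$.

With the corresponding amounts on the source and sink arcs, this is a flow that saturates every gate. Taking $H=V$ gives $F(\mathcal X)=p$.

Each entry or diagonal link lies on a unique source–sink path whose other links are straight. Assign the flow of the link to that path, and subtract all these path flows. By flow conservation, the remainder is constant along each row. On a row of $v$ it equals $B^p-n_v\sum_{b<p}B^b\ge0$. One further path per row completes the decomposition.

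In case (a), choose $|H|\le\nu/q$. The number of paths with positive flow is then at most $\nu L+(p-1)(|E|+|H|L)\le k$. □

**Lemma 5.** *Let $\delta=1/(pqDW_0)$. In case (b), every list $X$ with $F(X)\le(1+\delta)p$ satisfies*
$$|X|\ge p\,\nu L\,\frac{1-p/q}{1+1/q}.$$

**Proof.** Let $x\in\operatorname{conv}X$ attain $F(X)$. Fix a decomposition of the associated flow $\varphi$ into paths of $X$. By (4), the total slack is at most $\delta pW\le\nu/(qD)$.

Call $v\in V$ *bad* if the gates $(v,t,b)$ and the gates $(C,b)$ with $v\in C$ have total slack greater than one. A gate is counted for at most $D$ vertices, so at most $\nu/q$ vertices are bad.

For $b<p$, let $\mu_0(v,b)\le DB^b$ be the total flow on the entry links into $(v,1,b+1)$. Define
$$H_b=\{v\mid v\text{ is bad, or }\mu_0(v,b)\ge(B^b-1)/D\}.$$
If a hyperedge $C$ has no bad vertex, then $(C,b)$ sends at least $B^b-1$ units over at most $D$ entry links. Therefore $H_b$ is a hitting set, and $|H_b|\ge(1-1/q)\nu$. Let $V'$ consist of the vertices that are not bad and lie in every $H_b$. Then $|V'|\ge(1-p/q)\nu$.

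Fix $v\in V'$ and $b<p$. Write $\mu_0=\mu_0(v,b)$, and let $\mu_t$ be the flow on the diagonal link leaving $(v,t,b)$. The gates $(v,t,b)$ and $(v,t,b+1)$ share a straight link, so
$$\mu_t-\mu_{t-1}=\varphi_{(v,t,b)}-\varphi_{(v,t,b+1)}.$$
These gates have equal capacities, and $v$ is not bad. Summation gives $|\mu_t-\mu_0|\le1$. As $B\ge2(D+1)$, every $\mu_t$ lies in the interval
$$J_b=\big[B^b/(2D),\ 2DB^b\big].$$

Call these diagonal links, over all $v\in V'$ and $t\in[L]$, the *markers of class $b$*. The markers of class $p$ are the gates $(v,t,1)$ with $v\in V'$, whose flows lie in $J_p$. Each of the $p$ classes has $L|V'|$ markers. Since levels increase along a path, no path contains two markers of the same class.

Say that a path of $X$ has *class $b$* if it carries an amount in $(2DB^{b-1},2DB^b]$. A path has at most one class. Suppose that a marker of class $b$ lies on no path of class $b$. Every path through it then carries at most $2DB^{b-1}$ units, so at least $B/(4D^2)=pq$ paths pass through it. There are at most $|X|/(pq)$ such markers in each class.

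Hence at least $L|V'|-|X|/(pq)$ paths have class $b$. Summing over $b\in[p]$ yields $|X|\ge pL|V'|-|X|/q$, as required. □

**Theorem 2.** *For every integer $p\ge2$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. Consider shortest path instances on acyclic digraphs with budgeted uncertainty, $\Gamma=1$, at most $p$ uncertain arcs on each source–sink path, and $F(\mathcal X)=p$. With $k$ as part of the input, it is NP-hard to distinguish these cases.*

*(a) $\mathrm{Opt}(k)=p$.*

*(b) Every list of at most $(p-\varepsilon)k$ solutions has cost greater than $(1+\delta)p$.*

*The same holds for the assignment problem, that is, for perfect matchings in bipartite graphs, with at most $p$ uncertain edges in each perfect matching.*

**Proof.** Choose $q>p$ so large that
$$\frac{p\,(1-p/q)}{(1+1/q)(1+2p/q)}>p-\varepsilon.$$
The numbers $D,L,B$ and $\delta$ then depend only on $p$ and $\varepsilon$, and the network has polynomial size. Lemmas 3–5 prove the statement for paths.

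For assignment, take a left copy of each vertex other than the sink and a right copy of each vertex other than the source. Replace each arc by an edge with the same cost data, from the left copy of its tail to the right copy of its head. Join the two copies of each inner vertex by an edge of certain cost zero. As the digraph is acyclic, perfect matchings correspond bijectively to source–sink paths, with the same costs and uncertain items. □

**Corollary 1.** *Under budgeted uncertainty, Min-List has a polynomial $p$-approximation algorithm whenever the nominal problem is polynomially solvable and every solution contains at most $p$ uncertain items. For each fixed $p\ge2$ and $\varepsilon>0$, approximation within $p-\varepsilon$ is NP-hard for the acyclic shortest path and assignment problems, even when $\Delta=F(\mathcal X)$.*

**Proof.** Let $k^*$ be the optimal length. Theorem 1(i) gives $\mathrm{Opt}(n)\le\mathrm{LB}(n)=F(\mathcal X)$, so $k^*\le n$. Run Algorithm A with $m=pk$ for $k=1,\dots,n$, and evaluate each output by linear programming. The first list of cost at most $\Delta$ appears at some $k\le k^*$, so its length is at most $pk^*$. Hardness follows from Theorem 2. □

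## 5. Counting agreements instead of alternatives

In the application of [5], the items are logistics providers, and the limited resource is the number of preliminary agreements. When $p$ providers are needed at once, it is natural to sign $m$ agreements and later use any solution formed by those providers. For $S\subseteq N$, let $\mathcal X[S]$ be the set of solutions contained in $S$, and put
$$\mathrm{Agr}(m)=\min\{F(\mathcal X[S])\mid |S|\le m,\ \mathcal X[S]\ne\emptyset\}.$$

For matroids, which include selection and spanning trees, the excess in size becomes additive. For $p=1$, both guarantees below give an optimal solution.

**Theorem 3.** *Let $\mathcal X$ be the set of bases of a matroid of rank $p$, given by an independence oracle. Let all $d_i$ be positive, let $Z$ be symmetric and tractable, and let $p\le m\le n$. In polynomial time, one can find*

*(i) a set $S$ with $|S|\le m+p-1$ and $F(\mathcal X[S])\le\mathrm{Agr}(m)$;*

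*(ii) a set $S$ with $|S|\le m$ and $F(\mathcal X[S])\le\frac{m}{m-p+1}\,\mathrm{Agr}(m)$.*

**Proof.** Perform Steps 1 and 2 of Algorithm A with $\alpha=1$. By Observation 1, $\underline c\cdot\bar x+\bar h\le\mathrm{LB}(m)\le\mathrm{Agr}(m)$.

Let $r=m$ for (i) and $r=m-p+1$ for (ii). With $\operatorname{rk}$ denoting the rank function, the base polytope is
$$P=\{x\ge0\mid x(N)=p,\ x(T)\le\operatorname{rk}(T)\text{ for }T\subseteq N\}.$$
Find an optimal vertex $(x,s)$ for minimizing $\underline c\cdot x+s\bar h$ subject to $x\in P$, $s\ge0$ and (3). This takes polynomial time [13]. Let $S$ be the support of $x$, so that $x\in\operatorname{conv}\mathcal X[S]$.

The pair $(\bar x,m/r)$ is feasible. Also $d\circ x\in sQ(a)$, because $r\le m$. Therefore
$$F(\mathcal X[S])\le\underline c\cdot x+s\bar h\le\underline c\cdot\bar x+\frac mr\,\bar h\le\frac mr\,\mathrm{Agr}(m).$$

It remains to bound $|S|$. If $T$ is tight, meaning $x(T)=\operatorname{rk}(T)$, then so is $T\cap S$. The tight subsets of $S$ are closed under union and intersection, so their incidence vectors are spanned by those of a maximal chain among them [19]. On the non-empty members of this chain, $x(T)$ takes strictly increasing values in $[p]$. Thus the tight matroid constraints have rank at most $p$ on the columns of $S$.

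By Lemma 2, applied with the unit vectors as the $x^j$, the tight constraints of (3) add at most $r$ to the rank. Finally, $s>0$ because $d\circ x\ne0$. Hence $|S|+1\le p+r$, which gives both size bounds. □

## 6. Conclusion

We have determined how much longer a list must be if it is to be computed efficiently. Under budgeted uncertainty, with a polynomially solvable nominal problem and at most $p$ uncertain items per solution, $pk$ alternatives match the best $k$. For every fixed $p\ge2$, no smaller factor is possible for shortest paths or assignments unless P = NP. The polynomial solvability of the single representative problem [5] is the case $p=1$ of this result.

Our lower bound does not cover selection or spanning trees, and the best factor for these problems remains to be determined. The reduction also lets $k$ grow with the instance. It would be interesting to know how many alternatives are needed when $k$ is fixed and $p$ is large.
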